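\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{enumitem}
\usepackage{geometry}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\usepackage{indentfirst}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}

\title{\textbf{Shape-Adaptive Subsampling Under Two-way Clustering with Serial Correlation}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{miao} proves that subsampling is consistent in a two-way clustered panel with serially correlated time effects, if the subsamples share the ratio $N/T$ of the panel and the convergence rate is known. The limit law of a panel estimator may instead depend on $N/T^{\kappa}$ for one or several unknown exponents $\kappa$, and matching $N/T$ can then give zero asymptotic coverage. We show that subsampling can adapt to these exponents and to an unknown power-logarithmic rate. Under strong mixing alone, a two-scale method has asymptotically exact coverage uniformly over all panel shapes when the limit laws are continuous. We then select both subsample dimensions from the data and prove a finite-sample oracle inequality that holds for every estimator. Under Berry--Esseen-type conditions and polynomial mixing, the error is polynomially small uniformly across the transitions between limit laws. When $N\asymp T^{\kappa}$, it is within a factor $\sqrt{\log T}$ of the minimax rate, whereas subsample sizes fixed in advance leave a worst-case bias of order at least $1/\log T$.
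\end{abstract}

\section{Introduction}
Two-way cluster-robust inference goes back to \citet{cgm}. \citet{menzel} shows that the mean of a two-way clustered array can have several convergence rates and a non-Gaussian limit, and that its distribution cannot be estimated uniformly near degeneracy. \citet{chs} and \citet{cv} allow serially correlated time effects under Gaussian limits. More recently, \citet{ddg} and \citet{hlsw} obtain uniformly valid inference with independent effects. \citet{hl} give bootstrap methods that allow non-Gaussian limits, dependent effects and any relative growth of $N$ and $T$. These results concern means and smooth functions of moments, under moment conditions that determine the possible rates and limits.

Subsampling \citep{pr,prw} applies to general estimators. \citet[Theorem 1]{miao} extends it to two-way clustering with strongly mixing time effects, and this is the result we improve. It requires a known rate and subsamples of $b$ individuals and $l$ periods with $b/l-N/T\to0$. It gives no error bound, and that paper leaves open both an unknown rate and an optimal choice of $(b,l)$. For samples with a single index, \citet{bpr} estimate a polynomial rate by comparing subsample sizes. \citet{dot} add logarithmic factors, and \citet{jnw} study a bias-corrected rate estimator. \citet{gr} and \citet{bs} select the size of the $m$-out-of-$n$ bootstrap. \citet{hulc} avoid the rate by working with the median bias, without estimating the sampling distribution.

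A panel raises a problem that does not occur with one index: it can be shrunk in many directions, and different directions give different limits. The ratio that matters is $N/T$ for a non-degenerate mean with finite variance. It is $N/T^{3}$ for typical bias-corrected fixed-effects estimators \citep{hn}. It is $N/T^{\kappa}$ with an unknown $\kappa$ if one of the effects has heavy tails. One estimator can have several such critical curves. We know of no earlier subsampling result that adapts to them.

This paper makes three contributions. First, Theorem \ref{thm1} gives consistency and exact asymptotic coverage with the critical curves and the rate both unknown, under the dependence assumption of \citet{miao}. The coverage is uniform over all panel shapes. Second, Theorem \ref{thm2} is a finite-sample oracle inequality for a rule that chooses the direction, the subsample size and the normalization together. It places no condition on the estimator. Theorem \ref{thm3} deduces polynomial error rates from it. Third, Theorem \ref{thm4} shows that sizes fixed in advance leave a logarithmic bias, and that no method improves on our rate by more than $\sqrt{\log T}$ when $N\asymp T^{\kappa}$.

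Several ingredients are borrowed. Reading the rate from the spread of subsampling distributions is the idea of \citet{bpr}. The stopping rule is in the spirit of \citet{lepski}, and the use of commuting operations to compare candidates is familiar from \citet{gl}. Fitting exponents by making rescaled curves coincide is known in physics as data collapse \citep{bhs}. The perturbation in the minimax bound is of the type used by \citet{hw}.

Section \ref{sec2} treats consistency, Section \ref{sec3} the data-driven rule, and Section \ref{sec4} the lower bounds. Section \ref{sec5} concludes. Appendices \ref{appA}--\ref{appD} prove the theorems, Appendix \ref{appE} proves two lemmas, and Appendix \ref{appF} supplies the remaining details.

\section{Subsampling Distribution in Panels of Any Shape}\label{sec2}
\subsection{Setting and Regimes}
We observe $\{X_{nt}:1\le n\le N,\,1\le t\le T\}$ from the model of \citet{miao}.

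\begin{assumption}\label{a1}
$X_{nt}=f(\alpha_n,\gamma_t,\varepsilon_{nt})$ with $f$ Borel. The families $\{\alpha_n\}$, $\{\gamma_t\}$ and $\{\varepsilon_{nt}\}$ are independent of each other. The first and third are i.i.d., and the second is strictly stationary with strong mixing coefficients $\alpha_\gamma(m)\to0$.
\end{assumption}

Here $\alpha_\gamma(m)$ is the supremum of $|\PP(E\cap E')-\PP(E)\PP(E')|$ over $t$, $E\in\sigma(\gamma_s:s\le t)$ and $E'\in\sigma(\gamma_s:s\ge t+m)$. We write $\|\cdot\|$ for the supremum norm on $\RR$, and $G^{-1}(p)=\inf\{x:G(x)\ge p\}$ for a distribution function $G$.

Let $\theta\in\RR$ be the parameter, and let $\hat\theta_{bl}$ be a measurable estimator computed from a $b\times l$ panel. Put
\[
H_{b,l}(x)=\PP(\hat\theta_{bl}\le x),\qquad F_{b,l}(x)=H_{b,l}(\theta+x).
\]
Our target is $F_{N,T}$, the distribution of $\hat\theta_{NT}-\theta$. Take $N_b=\lfloor N/b\rfloor$ disjoint groups of $b$ individuals, chosen without reference to the data, and the $q=T-l+1$ blocks of $l$ consecutive periods. Let $\hat\theta_{b,l,i,k}$ be the estimate from group $i$ and block $k$, and define
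\[
\hat H_{b,l}(x)=\frac1{N_bq}\sum_{i=1}^{N_b}\sum_{k=1}^{q}\mathbf 1\{\hat\theta_{b,l,i,k}\le x\}.
\]
With a known rate $\tau$, the subsampling distribution of \citet{miao} is $\hat H_{b,l}(\hat\theta_{NT}+x/\tau_{bl})$, apart from one incomplete group.

Consider a sequence of sizes with $\min(N,T)\to\infty$. We say that it \emph{has a regime} if
\[
\frac{N}{T^{\kappa}(\log T)^{\nu}}\quad\text{converges in }[0,\infty]\text{ for every }\kappa>0\text{ and }\nu\in\RR .
\]
Its \emph{regime} is the collection of these limits. Every such sequence of sizes has a subsequence with a regime (Lemma \ref{le2}). The next assumption refers to one regime, and none of the objects in it needs to be known.

\begin{assumption}\label{a2}
There are a distribution function $J$ and a rate $\tau_{NT}=N^{a}T^{a'}\ell(N,T)>0$ such that, along every sequence in the regime: (i) $\tau_{NT}(\hat\theta_{NT}-\theta)\to_d J$; (ii) $\liminf\log(N^aT^{a'})/\log\min(N,T)>0$; (iii) $\ell(N',T')/\ell(N,T)\to1$ whenever $\log N'/\log N\to1$ and $\log T'/\log T\to1$.
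\end{assumption}

Part (i) is weaker than convergence as $N,T\to\infty$ jointly. It is also weaker than convergence whenever $N/T$ tends to a given limit. Part (ii) holds if $a,a'\ge0$ are not both zero. Part (iii) allows any product of powers of logarithms and iterated logarithms of $N$ and $T$. Within a regime, the ratio of any two monomials in $(N,T)$ converges in $[0,\infty]$. Hence a rate such as $(N^{-1}+T^{-2})^{-1/2}$ is asymptotically a multiple of one monomial and is covered.

\subsection{Quantiles of the Extrapolated Subsampling Distribution}
For $\min(N,T)\ge3$, set
\begin{equation}\label{sizes}
\delta=\{4\log\min(N,T)\}^{-1/2},\qquad b_j=\lceil N^{1-j\delta}\rceil,\qquad l_j=\lceil T^{1-j\delta}\rceil,\qquad j=1,2.
\end{equation}
Apart from rounding, $b_j/l_j^{\kappa}=(N/T^{\kappa})^{1-j\delta}$. Since $\delta\to0$, these sizes preserve the limit of $N/T^\kappa$ for all $\kappa$ at once. At the same time $b_j/N$ and $l_j/T$ tend to zero.

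Fix $p_0\in(0,1/2)$ and measure the spread of a distribution function by
\[
S(G)=\int_{p_0}^{1/2}\{G^{-1}(1-u)-G^{-1}(u)\}\,du,
\]
which is positive if $G$ is continuous. Our first estimator of $F_{N,T}$ is $\tilde F$, defined by
\[
\hat G_j(x)=\hat H_{b_j,l_j}(\hat\theta_{NT}+x),\qquad \hat r=\frac{S(\hat G_2)}{S(\hat G_1)},\qquad \tilde F(x)=\hat G_1(\hat rx).
\]
We set $\hat r=1$ if either spread is zero.

\begin{theorem}\label{thm1}
Let Assumption \ref{a1} hold. In (a)--(c), let $(N,T)$ follow a sequence in a regime where Assumption \ref{a2} holds with $S(J)>0$.
\begin{enumerate}[label=(\alph*)]
\item $\tilde F(x/\tau_{NT})\to_pJ(x)$ at each continuity point $x$ of $J$.
\item If $J$ is continuous, then $\|\tilde F-F_{N,T}\|\to_p0$.
\item Let $p\in(0,1)$. If $J$ is continuous at $J^{-1}(p)$ and at $\inf\{x:J(x)>p\}$, then $\PP(\hat\theta_{NT}-\theta\le\tilde F^{-1}(p))\to p$.
\item Suppose that Assumption \ref{a2} holds in every regime with a continuous limit. The limit and the rate may vary with the regime. Then, for every $p\in(0,1)$,
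\[
\lim_{m\to\infty}\ \sup_{N,T\ge m}\big|\PP(\hat\theta_{NT}-\theta\le\tilde F^{-1}(p))-p\big|=0 .
\]
\end{enumerate}
\end{theorem}

See Appendix \ref{appA} for the proof. Parts (a)--(c) correspond to the three conclusions of \citet[Theorem 1]{miao}, and part (d) has no counterpart there. The form of the rate is needed only because the rate is unknown. If it is known, replace $\hat r$ by $\tau_{NT}/\tau_{b_1l_1}$. The same proof then gives (a)--(c) from Assumption \ref{a2}(i) and $\tau_{b_1l_1}/\tau_{NT}\to0$, with no condition on $S(J)$.

\begin{example}[Unknown Degeneracy and Unknown Tails]\label{ex1}
Let $\hat\theta_{NT}$ be the average of
\[
X_{nt}=\theta+\mu_1\alpha_n+\mu_2\gamma_t+\mu_3\alpha_n\gamma_t+\mu_4\varepsilon_{nt},\qquad(\mu_1,\dots,\mu_4)\ne0 .
\]
Suppose that the normalized averages $N^{e_1}\bar\alpha$, $T^{e_2}\bar\gamma$ and $(NT)^{e_3}\bar\varepsilon$ have continuous limit laws, for instance normal or stable, for unknown $e_1,e_2,e_3>0$. The estimation error is $\mu_1\bar\alpha+\mu_2\bar\gamma+\mu_3\bar\alpha\bar\gamma+\mu_4\bar\varepsilon$. In any regime, divide it by the order of its largest nonzero term. The limit is a nonconstant multilinear polynomial in three independent continuous variables, so it is continuous. Thus part (d) applies, without knowledge of which coefficients vanish.
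\end{example}

\begin{example}[Failure of Ratio Matching]\label{ex2}
Let $X_{nt}=\alpha_n+\gamma_t+\varepsilon_{nt}$ with $\varepsilon_{nt}\sim\mathcal N(0,\theta)$ and $\theta>0$. The sum of squares after two-way demeaning is $Q\sim\theta\chi^2_{(N-1)(T-1)}$. The first-order bias-corrected estimator $\hat\theta_{NT}=(1+N^{-1})(1+T^{-1})Q/(NT)$ has mean $\theta(1-N^{-2})(1-T^{-2})$. For $N=T^3$,
\[
\sqrt{NT}(\hat\theta_{NT}-\theta)\to_d\mathcal N(-\theta,2\theta^2).
\]
This limit holds throughout the regime, so Theorem \ref{thm1} applies. In contrast, $l\to\infty$, $l/T\to0$ and $b/l-N/T\to0$ force $b/l^3\to\infty$. Then $\sqrt{bl}(\hat\theta_{bl}-\theta)\to_p-\infty$. By Lemma \ref{le1}, each quantile of the ratio-matched subsampling distribution tends to $-\infty$ in probability. The coverage of its equal-tailed interval therefore tends to zero, although the rate is known.
\end{example}

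\section{Choice of Subsample Size}\label{sec3}
\subsection{Selection Rule}
The sizes in \eqref{sizes} reproduce $N/T^\kappa$ only slowly. To do better we let the data choose the direction in which the panel is shrunk.

Let $\cK=[\kappa_-,\kappa_+]\subset(0,\infty)$ be a non-random interval of candidate exponents, which may depend on $(N,T)$. Put
\[
L=\big\lfloor\min\{\log_2T,\ \kappa_+^{-1}\log_2N\}\big\rfloor,\qquad \rho_-=\min(1,\kappa_-),\qquad v_j=16\sqrt{2^{-j\rho_-}\log(NT)} .
\]
For an integer depth $0\le j\le L$ and $s\in j\cK=[j\kappa_-,j\kappa_+]$, let $\hat H[s,j]$, $H[s,j]$ and $F[s,j]$ denote $\hat H_{b,l}$, $H_{b,l}$ and $F_{b,l}$ at
\[
b=\lceil2^{-s}N\rceil,\qquad l=T_j:=\lceil2^{-j}T\rceil .
\]
In particular $F[0,0]=F_{N,T}$.

A \emph{candidate} is a triple $(\kappa,\lambda,\vartheta)\in\cK\times[1+1/L,\infty)\times\RR$. It asserts that dividing $l$ by $2$ and $b$ by $2^\kappa$ stretches the distribution of the estimator by the factor $\lambda$ about the point $\vartheta$. Its discrepancy at depth $j<L$ is
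\[
D_j(\kappa,\lambda,\vartheta)=\sup_{s\in j\cK}\ \sup_x\big|\hat H[s,j](\vartheta+x)-\hat H[s+\kappa,j+1](\vartheta+\lambda x)\big| .
\]
The supremum over $s$ tests each candidate on the subsample shapes of all its competitors. A candidate \emph{reaches depth} $h$ if $D_j\le3v_j$ for all $j<h$. Let $\hat h\le L$ be the greatest depth reached by any candidate, and let $(\hat\kappa,\hat\lambda,\hat\vartheta)$ be any measurable choice of a candidate that reaches it (see Appendix \ref{appF}). Define
\[
\hat F(x)=\hat H[\hat h\hat\kappa,\hat h](\hat\vartheta+\hat\lambda^{\hat h}x),\qquad
\mathrm{CI}=\big[\hat\theta_{NT}-\hat F^{-1}(p_2),\ \hat\theta_{NT}-\hat F^{-1}(p_1)\big],
\]
where $0<p_1<p_2<1$.

We compare $\hat F$ with an oracle that knows all the distributions $F_{b,l}$. For $0\le h\le L-2$, the scaling error of $(\kappa,\lambda)$ is
\[
B_h(\kappa,\lambda)=\sup\big\{\|F[s,j]-F[s+m\kappa,j+m](\lambda^m\,\cdot)\|:\ j,m\in\mathbb Z_{\ge0},\ j+m\le h+2,\ s\in j\cK\big\}.
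\]

\begin{theorem}\label{thm2}
Let Assumption \ref{a1} hold and $L\ge2$. For any $\kappa\in\cK$, $\lambda\ge1+1/L$ and integer $0\le h\le L-2$, put
\[
\epsilon=112\,L\,\frac{\lambda}{\lambda-1}\,\{B_h(\kappa,\lambda)+v_h\},\qquad \eta=T^{-2}+N\alpha_\gamma(T_{h+2}).
\]
\begin{enumerate}[label=(\alph*)]
\item $\PP(\|\hat F-F_{N,T}\|>\epsilon)\le\eta$.
\item $\PP(\theta\in\mathrm{CI})\ge p_2-p_1-2\epsilon-\eta$. If $F_{N,T}$ is continuous, then also $\PP(\theta\in\mathrm{CI})\le p_2-p_1+2\epsilon+\eta$.
\end{enumerate}
\end{theorem}

See Appendix \ref{appB} for the proof. The rule does not use $(\kappa,\lambda,h)$, so the bound can be optimized over them. No limit law, moment or density is assumed, and $\kappa$ need not be identified. The reason is that shrinking a panel in the selected direction commutes with shrinking it in the oracle's direction. The oracle's direction therefore carries the observed fit of the selected candidate from small panels up to the full panel, where the fit cannot be observed.

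\subsection{Rates of Convergence}
Fix constants $A,K\ge1$. The selection rule does not use them.

\begin{assumption}\label{a3}
$\alpha_\gamma(m)\le Am^{-5K}$ for all $m\ge1$.
\end{assumption}

We consider two alternative conditions on the estimator. The first allows any finite number of unknown critical curves. Below, $|w|$ is the maximum norm of a vector.

\begin{assumption}\label{a4}
There are pairs $(a_i,a_i')\in[0,\infty)^2\setminus\{0\}$ for $i\le d$, a random vector $Z\in\RR^d$ and $\zeta>0$ with the following properties. Let $G_w$ be the distribution function of $w^\top Z$, and let $w(b,l)=(b^{-a_i}l^{-a_i'})_{i\le d}$. Then (i) $\|F_{b,l}-G_{w(b,l)}\|\le A\min(b,l)^{-\zeta}$ for all $b,l$; (ii) $\|G_w-G_{\tilde w}\|\le A(|w-\tilde w|/|w|)^{\zeta}$ for all nonzero $w,\tilde w\in[0,\infty)^d$.
\end{assumption}

The second is a Berry--Esseen bound near one curve, with an arbitrary family of limits.

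\begin{assumption}\label{a5}
There are $\kappa\in[1/K,K]$, $\beta\ge1/A$, $\zeta\in[1/A,\rho]$ with $\rho=\min(1,\kappa)$, and distribution functions $\{J_c:c>0\}$, such that $A^{-1}\le N/T^\kappa\le A$ and
\[
\big\|F_{\lceil cy^\kappa\rceil,\lceil y\rceil}(y^{-\beta}\,\cdot)-J_c\big\|\le A(c+1/c)^{A}\,y^{-\zeta}\qquad\text{for all real }y\ge1,\ c>0 .
\]
\end{assumption}

The restriction $\zeta\le\rho$ reflects the rounding of the two sizes.

\begin{theorem}\label{thm3}
Let Assumptions \ref{a1} and \ref{a3} hold.
\begin{enumerate}[label=(\alph*)]
\item Under Assumption \ref{a4}, take $\cK=[\kappa_{NT}/2,\,2\kappa_{NT}]$ with $\kappa_{NT}=\log N/\log T$. There are $C,c_0>0$ such that, for all $T\ge C$ and all $N\in[T^{1/K},T^K]$,
\[
\PP\big(\|\hat F-F_{N,T}\|>CT^{-c_0}\big)\le CT^{-1/2}.
\]
\item Under Assumption \ref{a5}, take $\cK=\{k:W^{-1}\le N/T^k\le W\}$ with $W=\log\log T$. There is $C$, depending only on $(A,K)$, such that, for all $T\ge C$,
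\[
\PP\Big(\|\hat F-F_{N,T}\|>C\,T^{-\zeta\rho/(2\zeta+\rho)}(\log T)^{3/2}\Big)\le CT^{-1/2}.
\]
\end{enumerate}
In each case the undercoverage of $\mathrm{CI}$ is at most a constant times the stated bound on $\|\hat F-F_{N,T}\|$. If $F_{N,T}$ is continuous, the same is true of its overcoverage.
\end{theorem}

See Appendix \ref{appC} for the proof. Part (a) holds whether $(N,T)$ lies on a critical curve, far from all of them, or anywhere in between. Part (b) adapts to $\kappa$, $\beta$, $\zeta$ and the limit laws together.

\begin{example}[Gaussian Effects]\label{ex3}
In Example \ref{ex1}, let $\alpha_n$ and $\varepsilon_{nt}$ be standard normal and let $\gamma_t$ be a stationary Gaussian AR(1) process. Assumptions \ref{a3} and \ref{a4} hold for every nonzero coefficient vector. Suppose also that $N\asymp T$. Then Assumption \ref{a5} holds with $\kappa=\zeta=1$ in the additive case ($\mu_3=0$, $\mu_1\mu_2\ne0$) and in the degenerate case ($\mu_1=\mu_2=0$, $\mu_4\ne0$). The latter includes the non-Gaussian simulation design of \citet{miao}. The same procedure thus has coverage error $O(T^{-1/3}(\log T)^{3/2})$ in both cases. Appendix \ref{appF} verifies these claims.
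\end{example}

\section{Lower Bounds}\label{sec4}
Fix $\kappa_0>0$, let $\rho_0=\min(1,\kappa_0)$, and fix $\zeta\in(0,\rho_0]$. Let $N=\lceil T^{\kappa_0}\rceil$, $K=2\max(\kappa_0,1/\kappa_0)$ and $A\ge\max(3,1/\zeta)$. We use the estimator
\[
\hat\theta_{bl}=\min_{n\le b}\max_{t\le l}X_{nt}
\]
with $\theta=0$. Let $\mathcal P_T$ be the class of processes with i.i.d. time effects that satisfy Assumptions \ref{a1} and \ref{a5} for this estimator and these $(\zeta,A,K)$. In this class $|\kappa-\kappa_0|=O(1/\log T)$. Theorem \ref{thm3}(b) therefore gives the error $T^{-\zeta\rho_0/(2\zeta+\rho_0)}(\log T)^{3/2}$, up to a constant, uniformly over $\mathcal P_T$.

\begin{theorem}\label{thm4}
There is $c_0>0$ such that the following hold for all large $T$.
\begin{enumerate}[label=(\alph*)]
\item For all non-random $b\le N$ and $l\le T$,
\[
\sup_{\PP\in\mathcal P_T}\ \inf_{r>0}\|F_{b,l}(r\,\cdot)-F_{N,T}\|\ge c_0\,\frac{\log(T/l)}{\log T}.
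\]
\item For every estimator $\check F$ of $F_{N,T}$ based on the panel,
\[
\sup_{\PP\in\mathcal P_T}\PP\Big(\|\check F-F_{N,T}\|\ge c_0\,T^{-\zeta\rho_0/(2\zeta+\rho_0)}\log T\Big)\ge\frac14 .
\]
\end{enumerate}
\end{theorem}

See Appendix \ref{appD} for the proof. Part (a) concerns the distribution that subsampling with fixed sizes estimates, after the best possible rescaling. Its worst-case bias is at least of order $1/\log T$ when $l\le T/2$, and it does not vanish for conventional choices such as $l\asymp T^{1/3}$. Knowing the rate does not remove this bias, because it comes from the shape. Part (b) shows that our rule is minimax up to a factor $\sqrt{\log T}$.

\section{Conclusion and Discussion}\label{sec5}
Subsampling a two-way clustered panel does not require knowledge of how the limit law depends on the relative size of $N$ and $T$. Raising both dimensions to a common power close to one gives consistency in every regime, with the rate estimated. Choosing the direction from the data gives polynomial accuracy, which is nearly minimax when $N\asymp T^\kappa$.

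Some limitations remain. The uniformity in Theorems \ref{thm1}(d) and \ref{thm3}(a) is over panel shapes for a given process. It does not cover the drifting, nearly degenerate processes in the impossibility results of \citet{menzel} and \citet{hl}. The two parts of Theorem \ref{thm3} use different intervals $\cK$, and we have not determined the best exponent in part (a). Theorem \ref{thm4} concerns estimation of the sampling distribution, not coverage error. Finally, the constant in $v_j$ was chosen for a simple proof and is conservative. We report no simulations, and the rule of Section \ref{sec3} would need calibration in samples of moderate size.

\newpage
\appendix
\noindent\textbf{\huge Appendix}

\section{Proof of Theorem \ref{thm1}}\label{appA}
\begin{proof}
Write $\tau=\tau_{NT}$, $\tau_j=\tau_{b_jl_j}$ and $\pi=N^aT^{a'}$. By Assumption \ref{a2}(iii), $\tau_j/\tau=(1+o(1))\pi^{-j\delta}$. By Assumption \ref{a2}(ii), $\delta\log\pi\to\infty$. Hence
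\begin{equation}\label{rates}
\tau_j/\tau\to0,\qquad \tau_1^2/(\tau\tau_2)\to1 .
\end{equation}
By Lemma \ref{le2}, $(b_j,l_j)$ has the same regime as $(N,T)$. So $F_{b_j,l_j}(\cdot/\tau_j)$ converges weakly to $J$.

Put $\xi_j=\tau_j(\hat\theta_{NT}-\theta)$ and $\Delta_j=\|\hat H_{b_j,l_j}-H_{b_j,l_j}\|$. Then $\xi_j\to_p0$ by \eqref{rates}, and $\Delta_j\to_p0$ by Lemmas \ref{le1} and \ref{le2}. Moreover,
\[
\sup_x\big|\hat G_j(x/\tau_j)-F_{b_j,l_j}((x+\xi_j)/\tau_j)\big|=\Delta_j .
\]

(a) and (b): Every subsequence has a further subsequence along which $\xi_1,\xi_2,\Delta_1,\Delta_2\to0$ almost surely. Along it, almost surely, $\hat G_j(\cdot/\tau_j)$ converges weakly to $J$. The quantile functions then converge almost everywhere and are uniformly bounded on $[p_0,1-p_0]$. By dominated convergence,
\[
\tau_jS(\hat G_j)=S(\hat G_j(\cdot/\tau_j))\to S(J)>0 .
\]
Thus $\hat r\tau_2/\tau_1\to1$, and \eqref{rates} gives $\hat r\tau_1/\tau\to1$. It follows that $\tilde F(\cdot/\tau)=\hat G_1(\hat r\,\cdot/\tau)$ converges weakly to $J$. This proves (a). If $J$ is continuous, P\'olya's theorem makes the convergence of both $\tilde F(\cdot/\tau)$ and $F_{N,T}(\cdot/\tau)$ uniform, which proves (b).

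(c): Let $q_-=J^{-1}(p)$ and $q_+=\inf\{x:J(x)>p\}$. Continuity at these points gives $J(q_-)=J(q_+)=p$. Take continuity points $x_-<q_-$ and $x_+>q_+$, so that $J(x_-)<p<J(x_+)$. By (a), $x_-<\tau\tilde F^{-1}(p)\le x_+$ with probability tending to one. All limit points of $\PP(\hat\theta_{NT}-\theta\le\tilde F^{-1}(p))$ therefore lie in $[J(x_-),J(x_+)]$. Let $x_-\uparrow q_-$ and $x_+\downarrow q_+$.

(d): Otherwise there is a sequence with $\min(N,T)\to\infty$ along which the error stays bounded away from zero. By Lemma \ref{le2} it has a subsequence with a regime. This contradicts (c).
\end{proof}

\section{Proof of Theorem \ref{thm2}}\label{appB}
\begin{proof}
(a): Let $\mathcal E_h$ be the event that $\|\hat H[s,j]-H[s,j]\|\le v_j$ for all $j\le h+2$ and $s\in j\cK$.

\medskip\noindent\emph{Step 1: $\PP(\mathcal E_h^c)\le\eta$.} Only depths with $v_j<1$ matter. They satisfy $2^j>4$, so $T_j\le2\cdot2^{-j}T\le T/2$. At depth $j$, each size $b$ is at most $2\cdot2^{-j\rho_-}N$, and this also bounds the number of distinct sizes. Hence
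\[
\frac{Nv_j^2}{16b}\ge2\log(NT),\qquad \frac{Tv_j^2}{64T_j}\ge2\log(NT).
\]
By Lemma \ref{le1} and $v_j^{-1}\le v_j^{-2}$, the probability of a failure at depth $j$ is at most
\[
2\cdot2^{-j\rho_-}N\cdot32v_j^{-2}\{(NT)^{-2}+2\alpha_\gamma(T_j)\}\le\frac{N\{(NT)^{-2}+2\alpha_\gamma(T_{h+2})\}}{4\log(NT)} .
\]
There are at most $\log_2T\le2\log(NT)$ such depths, which proves the claim.

\medskip
The rest of the proof of (a) is deterministic and takes place on $\mathcal E_h$. Write $B_h=B_h(\kappa,\lambda)$, $v=v_h$ and $M=\lceil\lambda/(\lambda-1)\rceil\ge2$. In Steps 2--5 we assume $B_h\le v_{h+1}$. Step 6 removes this assumption.

\medskip\noindent\emph{Step 2: the selected candidate fits the true distributions at depths $h$ and $h+1$.} For $j\le h+1$,
\[
D_j(\kappa,\lambda,\theta)\le v_j+B_h+v_{j+1}\le3v_j .
\]
So $\hat h\ge h+2$, and the selected candidate has $D_j\le3v$ for $j\in\{h,h+1\}$. Put $\Delta=\hat\vartheta-\theta$ and $\xi=(1-1/\hat\lambda)\Delta$. In $D_j$, replace $\hat H$ by $H$ at a cost of $2v$, and substitute $y=\Delta+x$. Since $\Delta+\hat\lambda(y-\Delta)=\hat\lambda(y-\xi)$, we obtain
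\begin{equation}\label{fit}
\sup_y\big|F[s,j](y)-F[s+\hat\kappa,j+1](\hat\lambda(y-\xi))\big|\le5v,\qquad j\in\{h,h+1\},\ s\in j\cK .
\end{equation}

\medskip\noindent\emph{Step 3: the error in the center is harmless.} Fix $s\in h\cK$. Both $s+\kappa$ and $s+\hat\kappa$ lie in $(h+1)\cK$. Let $G=F[s+\kappa+\hat\kappa,h+2]$. Applying \eqref{fit} at depth $h$ and then the definition of $B_h$ gives
\[
|F[s,h](y)-G(\lambda\hat\lambda(y-\xi))|\le6v .
\]
Applying the definition of $B_h$ first and then \eqref{fit} at depth $h+1$ gives
\[
|F[s,h](y')-G(\hat\lambda(\lambda y'-\xi))|\le6v .
\]
The two arguments of $G$ agree when $y'=y-(1-1/\lambda)\xi$. For $u\ge0$ define
\[
\omega_s(u)=\sup_y\{F[s,h](y+u)-F[s,h](y)\}.
\]
We have shown that $\omega_s((1-1/\lambda)|\xi|)\le12v$. The function $\omega_s$ is nondecreasing and subadditive. Also $|\Delta|\le(L+1)|\xi|$, because $\hat\lambda\ge1+1/L$. Therefore
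\begin{equation}\label{center}
\omega_s(|\xi|)\le12Mv,\qquad \omega_s(|\Delta|)\le12M(L+1)v .
\end{equation}
Replace $y$ by $y+\xi$ in \eqref{fit} and use the first bound in \eqref{center}. This gives
\begin{equation}\label{fit2}
\|F[s,h]-F[s+\hat\kappa,h+1](\hat\lambda\,\cdot)\|\le(5+12M)v\qquad\text{for all }s\in h\cK .
\end{equation}

\medskip\noindent\emph{Step 4: transfer to the full panel.} Let $0\le j<h$, $m=h-j$ and $s=j\hat\kappa+m\kappa$. Since $\cK$ is an interval, $s\in h\cK$. By the definition of $B_h$,
\[
\|F[j\hat\kappa,j]-F[s,h](\lambda^m\cdot)\|\le v,\qquad
\|F[(j+1)\hat\kappa,j+1]-F[s+\hat\kappa,h+1](\lambda^m\cdot)\|\le v .
\]
Rescaling the argument does not change the supremum norm. Combining these bounds with \eqref{fit2} therefore gives
\[
\|F[j\hat\kappa,j]-F[(j+1)\hat\kappa,j+1](\hat\lambda\,\cdot)\|\le(7+12M)v .
\]
Summing over $j<h$,
\begin{equation}\label{tele}
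\|F_{N,T}-F[h\hat\kappa,h](\hat\lambda^h\cdot)\|\le h(7+12M)v .
\end{equation}

\medskip\noindent\emph{Step 5: from depth $h$ to depth $\hat h$.} We have $H[h\hat\kappa,h](\hat\vartheta+x)=F[h\hat\kappa,h](\Delta+x)$. By \eqref{center} and the definition of $\mathcal E_h$,
\[
\|F[h\hat\kappa,h](\hat\lambda^h\cdot)-\hat H[h\hat\kappa,h](\hat\vartheta+\hat\lambda^h\cdot)\|\le12M(L+1)v+v .
\]
The selected candidate has $D_j\le3v$ for $h\le j<\hat h$. Taking $s=j\hat\kappa$ in each $D_j$,
\[
\|\hat H[h\hat\kappa,h](\hat\vartheta+\hat\lambda^h\cdot)-\hat F\|\le3(L-h)v .
\]
Add these two bounds to \eqref{tele}. Since $h\le L-2$ and $2\le M\le2\lambda/(\lambda-1)$,
\begin{equation}\label{final}
\|\hat F-F_{N,T}\|\le(7L+24ML)v\le56L\frac{\lambda}{\lambda-1}v_h .
\end{equation}

\medskip\noindent\emph{Step 6: general $B_h$.} Since $B_h\le1<v_1$, there is a largest $h'\in\{0,\dots,h\}$ with $B_h\le v_{h'+1}$. We have $B_{h'}\le B_h$ and $\mathcal E_h\subset\mathcal E_{h'}$, so \eqref{final} holds with $h'$ in place of $h$. If $h'<h$, then $B_h>v_{h'+2}\ge v_{h'}/2$. In either case $v_{h'}\le2(B_h+v_h)$. This proves (a).

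\medskip
(b): Write $R=\hat\theta_{NT}-\theta$ and $F=F_{N,T}$, and work on the event $\|\hat F-F\|\le\epsilon$. If $R>\hat F^{-1}(p_2)$, then $\hat F(R-)\ge p_2$, so $F(R-)\ge p_2-\epsilon$. If $R<\hat F^{-1}(p_1)$, then $F(R)\le p_1+\epsilon$. Since $R$ has distribution $F$, we have $\PP(F(R-)\ge u)\le1-u$ and $\PP(F(R)\le u)\le u$ for $u\in[0,1]$. This gives the lower bound.

If $\theta\in\mathrm{CI}$, then $\hat F(R)\ge p_1$ and $\hat F(R-)\le p_2$. For continuous $F$, the uniform variable $F(R)$ then lies in $[p_1-\epsilon,p_2+\epsilon]$. This gives the upper bound.
\end{proof}

\section{Proof of Theorem \ref{thm3}}\label{appC}
\begin{proof}
In each part we choose $(\kappa,\lambda,h)$ and apply Theorem \ref{thm2}. The coverage statements follow from its part (b), as we may take $c_0\le1/2$ and have $\zeta\rho/(2\zeta+\rho)\le1/3$. Constants may change from line to line, and $T$ is large.

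(a): By compactness of $[1/K,K]$, it suffices to fix $\kappa$ in this interval and prove the bound for all $(N,T)$ in the stated range with $|\kappa_{NT}-\kappa|\le\epsilon_0$, for some $\epsilon_0>0$ depending on $\kappa$.

Let $\beta=\min_i(\kappa a_i+a_i')>0$ and let $\mathcal I$ be the set of minimizers. Choose $g>0$ such that $\kappa a_i+a_i'\ge\beta+g$ for all $i\notin\mathcal I$. Take $\epsilon_0\le1/(2K)$, $\lambda=2^\beta$ and $h=\lfloor\epsilon_0\log_2T\rfloor-2$. Here $L=\lfloor\frac12\log_2T\rfloor$, so $\kappa\in\cK$, $0\le h\le L-2$ and $\lambda\ge1+1/L$.

For $j\le h+2$ and $s\in j\cK$, write the unrounded sizes as $2^{-s}N=T^u$ and $2^{-j}T=T^{u'}$. Then $|u-\kappa|\le3K\epsilon_0$ and $|u'-1|\le\epsilon_0$. Choose $\epsilon_0$ so small that these inequalities imply $u\ge\kappa/2$, $u'\ge1/2$ and
\[
|ua_i+u'a_i'-(\kappa a_i+a_i')|\le g/4\qquad\text{for all }i.
\]
Let $w^*[s,j]$ be $w(T^u,T^{u'})$ with its coordinates outside $\mathcal I$ set to zero. Let $(b,l)$ be the rounded sizes. Rounding changes each coordinate by a relative amount $O(T^{-u}+T^{-u'})$. Each coordinate of $w(b,l)$ outside $\mathcal I$ is at most $T^{-\beta-3g/4}$, while $|w^*[s,j]|\ge T^{-\beta-g/4}$. Hence
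\[
\frac{|w(b,l)-w^*[s,j]|}{|w^*[s,j]|}\le T^{-g/2}+C(T^{-\kappa/2}+T^{-1/2}).
\]
Assumption \ref{a4} now gives $\|F[s,j]-G_{w^*[s,j]}\|\le CT^{-c_0}$.

By the definition of $\mathcal I$, $w^*[s+m\kappa,j+m]=\lambda^mw^*[s,j]$. Also $G_{\lambda^mw}(\lambda^mx)=G_w(x)$. Thus $B_h(\kappa,\lambda)\le CT^{-c_0}$. Since $\rho_-\ge1/(2K)$, we have $v_h\le CT^{-c_0}$ as well, and the factor $L$ is absorbed by reducing $c_0$. Finally $T_{h+2}\ge T^{1/2}$, so $\eta\le T^{-2}+AT^{K-5K/2}\le CT^{-1/2}$.

\medskip
(b): Once $W\ge A$ we have $\kappa\in\cK$, and $T^{|k-\kappa|}\le W^2$ for all $k\in\cK$. Also $L/\log_2T\to1$. Take $\lambda=2^\beta$. Then $\lambda\ge1+1/L$ and $\lambda/(\lambda-1)\le(1-2^{-1/A})^{-1}$.

For $j\le L$ and $s\in j\cK$, put $y=2^{-j}T$. Then $2^{-s}N=cy^\kappa$ with
\[
c=NT^{-\kappa}2^{j\kappa-s}\in[W^{-3},W^3].
\]
Passing from $(s,j)$ to $(s+m\kappa,j+m)$ leaves $c$ unchanged and divides $y^\beta$ by $\lambda^m$. So Assumption \ref{a5} compares both $F[s,j](x)$ and $F[s+m\kappa,j+m](\lambda^mx)$ with the same value $J_c(y^\beta x)$. Together with $2^{h(\rho-\rho_-)}\le W^2$, this gives
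\[
B_h(\kappa,\lambda)\le CW^{3A}(2^h/T)^{\zeta},\qquad v_h\le CW2^{-h\rho/2}\sqrt{\log T}.
\]
Let $h$ be the least integer with $2^h\ge(T^{2\zeta}\log T)^{1/(2\zeta+\rho)}$. Since $\zeta\le\rho$ and $\rho\ge1/K$, we have $2^h\le2T^{2/3}(\log T)^K$. Hence $h\le L-2$ and $T_{h+2}\ge T^{3/10}$. Substituting,
\[
B_h+v_h\le CW^{3A}(\log T)^{\zeta/(2\zeta+\rho)}\,T^{-\zeta\rho/(2\zeta+\rho)}\le C(\log T)^{1/2}\,T^{-\zeta\rho/(2\zeta+\rho)},
\]
because $\zeta/(2\zeta+\rho)\le1/3$. Finally $\eta\le T^{-2}+A^2T^{K-3K/2}\le CT^{-1/2}$. All constants depend only on $(A,K)$.
\end{proof}

\section{Proof of Theorem \ref{thm4}}\label{appD}
\begin{proof}
Let $X_{nt}=\alpha_n-\gamma_t$, where both families are i.i.d. and positive, with $\PP(\alpha_n>x)=e^{-\Lambda_\alpha(x)}$ and $\PP(\gamma_t>x)=e^{-\Lambda_\gamma(x)}$. For independent standard exponential variables $E_1,E_2$,
\begin{equation}\label{rep}
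\hat\theta_{bl}=\min_{n\le b}\alpha_n-\min_{t\le l}\gamma_t\ \overset{d}{=}\ \Lambda_\alpha^{-1}(E_1/b)-\Lambda_\gamma^{-1}(E_2/l).
\end{equation}
We use three facts. First, changing the law of one of the two independent terms changes the law of their difference by no more, in the supremum distance between distribution functions. Second, $\sup_{u\ge0}|e^{-au}-e^{-\lceil a\rceil u}|\le1/a$ for $a>0$. So replacing $(\lceil cy^\kappa\rceil,\lceil y\rceil)$ by $(cy^\kappa,y)$ on the right of \eqref{rep} costs at most
\begin{equation}\label{round}
c^{-1}y^{-\kappa}+y^{-1}\le2(c+1/c)y^{-\zeta}\qquad\text{if }\zeta\le\min(1,\kappa).
\end{equation}
Third, suppose that $\Lambda_\alpha$ and $\Lambda_\gamma$ are multiples of $x^{\kappa/\beta}$ and $x^{1/\beta}$. After this replacement, $y^\beta$ times the right side of \eqref{rep} then has a law $J_c$ that does not depend on $y$.

\medskip
(a): Take $\Lambda_\alpha(x)=x^\kappa$ and $\Lambda_\gamma(x)=x$, with $\kappa\in\{\kappa_0,\kappa_0+1/\log T\}$. Then $N/T^\kappa\in[e^{-1},2]$, and both processes lie in $\mathcal P_T$ with $\beta=1$. By \eqref{rep},
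\[
F_{b,l}(0)=\psi_\kappa(\log(b/l^\kappa)),\qquad \psi_\kappa(x)=1-\EE\exp(-e^xE_2^\kappa).
\]
This value is unaffected by rescaling. The derivative $\psi_\kappa'(x)$ is positive and jointly continuous. It is therefore at least some $c_1>0$ for $|x|\le2$ and $\kappa\in[\kappa_0,2\kappa_0]$.

Put $u=\log(T/l)/\log T\in[0,1]$. The quantity
\[
\log(b/l^\kappa)-\log(N/T^\kappa)=\kappa\log(T/l)-\log(N/b)
\]
differs by $u$ between the two values of $\kappa$. For one of them its modulus is at least $u/2$. For that value, monotonicity of $\psi_\kappa$ gives $|F_{b,l}(0)-F_{N,T}(0)|\ge c_1u/2$.

\medskip
(b): Let $m=N$ if $\kappa_0\le1$, and $m=T$ otherwise, so that $m\asymp T^{\rho_0}$. Define
\[
z=\zeta/\rho_0\le1,\quad u_0=m^{-1/(2z+1)},\quad \epsilon=zu_0^z/3,\quad \Lambda^*(u)=u(u/u_0)^\epsilon,\quad \Lambda(u)=\min\{u,\Lambda^*(u)\}.
\]
Let $\PP_0$ have $\Lambda_\alpha(x)=x^{\kappa_0}$ and $\Lambda_\gamma(x)=x$. It lies in $\mathcal P_T$, as in (a). We obtain $\PP_1$ by changing one of these functions.
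\begin{itemize}
\item If $\kappa_0\le1$, take $\Lambda_\alpha(x)=\Lambda(x^{\kappa_0})$, $\kappa=\kappa_0(1+\epsilon)$ and $\beta=1$.
\item If $\kappa_0>1$, take $\Lambda_\gamma=\Lambda$, $\kappa=\kappa_0/(1+\epsilon)$ and $\beta=1/(1+\epsilon)$.
\end{itemize}

\noindent\emph{Membership.} Since $\epsilon\log T\to0$, we have $N/T^\kappa\to1$. The restrictions on $(\kappa,\beta,\zeta)$ in Assumption \ref{a5} hold for large $T$. The functions $\Lambda$ and $\Lambda^*$ agree on $[0,u_0]$. For $u>u_0$ and $a>0$, the inequalities $e^{-x}\le x^{-1-z}$ and $\log x\le x^z/z$ give
\[
0\le e^{-a\Lambda(u)}-e^{-a\Lambda^*(u)}=\int_{au}^{a\Lambda^*(u)}e^{-x}\,dx\le(au)^{-z}\epsilon\log(u/u_0)\le\frac{\epsilon}{z}(au_0)^{-z}\le a^{-z}.
\]
Take $a=cy^\kappa$ in the first case and $a=y$ in the second. Replacing $\Lambda$ by $\Lambda^*$ then costs at most $(c+1/c)y^{-\zeta}$. By \eqref{round} and the third fact, $\PP_1\in\mathcal P_T$.

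\medskip\noindent\emph{Closeness.} The two processes differ only in $m$ i.i.d. variables, namely the $\alpha_n^{\kappa_0}$ or the $\gamma_t$. Their survival function is $e^{-u}$ under $\PP_0$ and $e^{-\Lambda(u)}$ under $\PP_1$. The density ratio is one for $u>u_0$. For $u<u_0$, put $x=\epsilon\log(u_0/u)$. The ratio is then
\[
(1+\epsilon)\exp\{-x+u(1-e^{-x})\}\in[1-x,\ 1+\epsilon].
\]
The $\chi^2$ divergence for one variable is thus at most
\[
\epsilon^2\int_0^{u_0}\{1+\log^2(u_0/u)\}\,du=3\epsilon^2u_0\le\frac1{3m}.
\]
So the Kullback--Leibler divergence between the laws of the panel is at most $1/3$. By Pinsker's inequality, their total variation distance is below $1/2$.

\medskip\noindent\emph{Separation.} Let $V=(E_2/T)^{\kappa_0}$ in the first case and $V=(E_1/N)^{1/\kappa_0}$ in the second. By \eqref{rep}, the two values of $F_{N,T}(0)$ differ in modulus by $\EE[e^{-m\Lambda(V)}-e^{-mV}]$. The integrand is nonnegative, and $\PP(1\le mV\le2)$ is bounded away from zero. On that event, for large $T$, the integrand is at least
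\[
e^{-2}\{1-(2/(mu_0))^\epsilon\}=(1+o(1))\,e^{-2}\epsilon\log(mu_0).
\]
Now $\epsilon\asymp T^{-\zeta\rho_0/(2\zeta+\rho_0)}$ and $\log(mu_0)\asymp\log T$. The two targets are therefore at distance at least $2r$, where $r=c_0T^{-\zeta\rho_0/(2\zeta+\rho_0)}\log T$ for a suitable $c_0>0$.

No value of $\check F$ is at distance less than $r$ from both targets. By the total variation bound, the two probabilities of an error of at least $r$ sum to at least $1/2$. One of them is at least $1/4$.
\end{proof}

\section{Technical Lemmas and Proofs}\label{appE}
\subsection{Lemma \ref{le1}}
\begin{lemma}\label{le1}
Under Assumption \ref{a1}, for $b\le N$, $l\le T/2$ and $v\in(0,1)$,
\[
\PP(\|\hat H_{b,l}-H_{b,l}\|>v)\le\frac{16}{v}\Big\{e^{-Nv^2/(16b)}+e^{-Tv^2/(64l)}\Big\}+\frac{64\,\alpha_\gamma(l)}{v^2}.
\]
\end{lemma}
\begin{proof}
Put $u=v/4$. Fix a Borel set, and let $U$ be the proportion of subsample estimates that fall in it. Given all the time effects, $U$ is an average of $N_b\ge N/(2b)$ independent variables in $[0,1]$, one for each group. Its conditional mean is $\bar g=q^{-1}\sum_kg_k$, where $g_k\in[0,1]$ is a function of $(\gamma_k,\dots,\gamma_{k+l-1})$. Hoeffding's inequality gives
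\begin{equation}\label{h1}
\PP(|U-\bar g|>u)\le2e^{-Nu^2/b}.
\end{equation}

Let $\mathcal G_t=\sigma(\gamma_s:1\le s\le t)$, trivial for $t\le0$, and let $m_k=\EE[g_k\mid\mathcal G_{k-l-1}]$. Along each residue class of $k$ modulo $2l$, the variables $g_k-m_k$ are martingale differences for the filtration $\mathcal G_{k+l-1}$. Each lies conditionally in an interval of length one. A class has at most $\lceil q/(2l)\rceil\le q/l$ terms. Jensen's inequality over the $2l$ classes and Hoeffding's lemma within each class give, for $x\in\RR$,
\[
\EE\exp\Big\{x\sum_k(g_k-m_k)\Big\}\le\exp\Big\{\frac{(2lx)^2}{8}\cdot\frac ql\Big\}=e^{lqx^2/2}.
\]
Write $\bar m=q^{-1}\sum_km_k$. Since $q\ge T/2$, the Chernoff bound yields
\begin{equation}\label{h2}
\PP(|\bar g-\bar m|>u)\le2e^{-Tu^2/(4l)}.
\end{equation}

The event $E_k=\{m_k>\EE g_k\}$ belongs to $\mathcal G_{k-l-1}$. Hence
\[
\EE|m_k-\EE g_k|=2\,\mathrm{Cov}(\mathbf 1_{E_k},g_k)=2\int_0^1\mathrm{Cov}(\mathbf 1_{E_k},\mathbf 1\{g_k>x\})\,dx\le2\alpha_\gamma(l).
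\]
By Markov's inequality,
\begin{equation}\label{h3}
\PP(|\bar m-\EE U|>u)\le2\alpha_\gamma(l)/u .
\end{equation}

Let $n_0=\lceil1/u\rceil$ and $x_i=H_{b,l}^{-1}(i/n_0)$ for $1\le i<n_0$. There are at most $2/u$ half-lines of the form $(-\infty,x_i]$ or $(-\infty,x_i)$. Every subsample estimate has distribution $H_{b,l}$. If $|U-\EE U|\le3u$ for all these half-lines, monotonicity gives $\|\hat H_{b,l}-H_{b,l}\|\le4u$. A union bound using \eqref{h1}--\eqref{h3} completes the proof.
\end{proof}

\subsection{Lemma \ref{le2}}
\begin{lemma}\label{le2}
(a) Every sequence with $\min(N,T)\to\infty$ has a subsequence with a regime. (b) If $(N,T)$ has a regime, then the sizes in \eqref{sizes} satisfy $b_j,l_j\to\infty$ and $b_j/N,\,l_j/T\to0$, and $(b_j,l_j)$ has the same regime.
\end{lemma}
\begin{proof}
Write $\phi(N,T)=\log N-\kappa\log T-\nu\log\log T$.

(a): Pass to a subsequence along which $\log N/\log T\to\kappa_*\in[0,\infty]$. Then $\phi$ tends to $+\infty$ or $-\infty$ for each $\kappa\ne\kappa_*$. If $0<\kappa_*<\infty$, pass to a further subsequence along which $(\log N-\kappa_*\log T)/\log\log T\to\nu_*\in[-\infty,\infty]$. This settles every pair except possibly $(\kappa_*,\nu_*)$. One more extraction settles that pair.

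(b): The first claims follow from $\delta\to0$ and $\delta\log\min(N,T)\to\infty$. For fixed $(\kappa,\nu)$,
\[
\phi(b_j,l_j)=(1-j\delta)\phi(N,T)-j\delta\nu\log\log T+o(1).
\]
Along the indices where $\log N\ge\frac\kappa2\log T$, we have $\delta\log\log T\to0$. Along the other indices, $\phi(N,T)\le-(\kappa/2+o(1))\log T$, so $\delta\log\log T=o(|\phi(N,T)|)$. Thus $\phi(b_j,l_j)=(1+o(1))\phi(N,T)+o(1)$, and the two limits agree.
\end{proof}

\section{Other Technical Details}\label{appF}
\subsection{Measurability of the Selection Rule}
The discrepancies $D_j$ depend on $\kappa$ only through the pairs of integer sizes that they compare. Hence $\cK$ splits into finitely many non-random classes, and one representative of each class suffices. For a fixed representative, $D_j$ is determined by the ordering of finitely many numbers of the form $\vartheta+\lambda(\hat\theta'-\vartheta)$ or $\hat\theta''$, where $\hat\theta'$ and $\hat\theta''$ are subsample estimates. Reaching a given depth is therefore a semialgebraic condition on $(\lambda,\vartheta)$ and the estimates. Semialgebraic sets have semialgebraic projections and selections, so $\hat h$ is measurable and a measurable choice of candidate exists. The argument in Appendix \ref{appB} holds on $\mathcal E_h$ for all choices simultaneously.

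\subsection{Verification of Example \ref{ex3}}
A stationary Gaussian AR(1) process is strongly mixing at a geometric rate. So Assumption \ref{a3} holds for every $K$ if $A$ is large. Its normalized partial sums have variance $\sigma_l^2=\sigma^2+O(1/l)$, with $\sigma_l,\sigma>0$. For independent standard normal $Y_1,Y_2,Y_3$,
\begin{equation}\label{gauss}
\hat\theta_{bl}-\theta\ \overset d=\ \frac{\mu_1Y_1}{\sqrt b}+\frac{\mu_2\sigma_lY_2}{\sqrt l}+\frac{\mu_3\sigma_lY_1Y_2+\mu_4Y_3}{\sqrt{bl}} .
\end{equation}

Let $Z$ consist of the nonzero entries of $(\mu_1Y_1,\ \mu_2\sigma Y_2,\ \mu_3\sigma Y_1Y_2+\mu_4Y_3)$. They are uncorrelated, so the variance of $w^\top Z$ is bounded away from zero on $|w|=1$. By \citet{cw}, a polynomial $P$ of degree at most two in a Gaussian vector satisfies $\PP(|P|\le x(\EE P^2)^{1/2})\le C\sqrt x$ when $\EE P^2>0$. Hence, for $|w|=1$, the variable $w^\top Z$ falls in any interval of length $x$ with probability at most $C\sqrt x$. By Chebyshev's inequality, a variable within $L^2$ distance $u$ of $w^\top Z$ has a distribution function within
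\[
\inf_{x>0}(C\sqrt x+u^2/x^2)\le C'u^{2/5}
\]
of $G_w$. Changing $w$ to $\tilde w$ moves $w^\top Z$ by $O(|w-\tilde w|)$ in $L^2$. Replacing $\sigma_l$ by $\sigma$ moves the right side of \eqref{gauss} by $O(|w(b,l)|/l)$. Thus Assumption \ref{a4} holds with $\zeta=2/5$.

For Assumption \ref{a5}, let $b=\lceil cy\rceil$ and $l=\lceil y\rceil$. In the additive case, $y^{1/2}(\hat\theta_{bl}-\theta)$ is centered normal, and its variance tends to $\mu_1^2/c+\mu_2^2\sigma^2$. In the degenerate case, $y(\hat\theta_{bl}-\theta)$ is centered normal given $Y_2$, and its conditional variance tends to $(\mu_3^2\sigma^2Y_2^2+\mu_4^2)/c$. In both cases the logarithm of the ratio of the variance to its limit has modulus at most $C(1+1/c)/y$, uniformly in $Y_2$. The supremum distance between two centered normal distribution functions is at most the modulus of the logarithm of their variance ratio. So Assumption \ref{a5} holds with $\kappa=\zeta=1$, and with $\beta=1/2$ and $\beta=1$ respectively.

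\end{document}
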